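# THE WORST-CASE COST OF DENSITY ESTIMATION WITH MIXED SOBOLEV GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum a posteriori density estimator with a tensor product Gaussian process prior of finite smoothness satisfies an oracle inequality and has sparse grid approximations, both with exponents independent of the dimension $d$. It is shown that, under the randomized exponential time hypothesis, its computational cost admits no such bound. There is a $c>0$ such that, in every sufficiently large fixed dimension, no algorithm of cost $O(n^{cd})$ approximates the estimator from $n$ observations to expected $L_1$-error $1/30$ for all sampling densities. A full grid needs $n^{O(d)}$ operations. The same lower bound holds for the posterior mean and for posterior draws. For sampling densities bounded by two, a lower bound of this form persists at every accuracy $n^{-\theta}$. It extends to all estimators which satisfy a fixed power of the oracle bound and whose logarithms have polynomially bounded mixed Hölder norm. In contrast, an estimator with a capped exponential attains the oracle bound for bounded densities with $O(n^2)$ kernel evaluations.

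**Key words.** density estimation, Gaussian process priors, sparse grids, curse of dimensionality, exponential time hypothesis

**AMS subject classifications.** Primary, 65C60; Secondary, 62G07, 65Y20, 68Q17

## 1. Introduction.

> … what casts the pall over our victory celebration? It is the curse of dimensionality …
>
> *Richard Bellman, "Adaptive Control Processes"* [1].

A standard remedy for Bellman's curse is dominating mixed smoothness. When it is present, sparse grids reduce the number of unknowns from $h^{-d}$ to about $h^{-1}|\log h|^{d-1}$, so that the dimension affects only constants and logarithms. We ask whether the same remedy works for the computation of a classical density estimator.

Penalized likelihood estimation of a density goes back to Good and Gaskins [2]. Penalties on the logarithm of the density were developed by Leonard [3], Silverman [4], and Gu and Qiu [5]. Griebel and Hegland [6] derived this estimator as the maximum a posteriori (MAP) estimator for a Gaussian process prior, chose priors associated with mixed Sobolev spaces, and computed it by finite elements on full grids. They reached three dimensions and proposed sparse grids [7] as the way to go further. Wong and Hegland [8] then tested the combination technique and Opticom numerically. Other authors avoid the normalizing integral by changing the loss function [9, 10, 11].

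The proposal of [6] is well founded as far as approximation is concerned. The exponents in the statistical error and in the required number of sparse grid unknowns do not depend on $d$, and the variational problem is strongly convex. We show that the curse nevertheless remains in the running time. Our results hold for all product priors of finite smoothness. The lower bounds assume the randomized exponential time hypothesis, concern a sufficiently large fixed $d$, and are worst-case over the sampling density.

- The cost of approximating the MAP density from $n$ observations to a small fixed $L_1$-accuracy is $n^{\Theta(d)}$ (Proposition 1 and Theorem 1). Thus the full grid is optimal up to a constant factor in the exponent. The lower bound holds even if the normalizing constant is not requested, and it covers the posterior mean and posterior draws.
- For sampling densities bounded by two, the cost $n^{\Omega(d)}$ is unavoidable for every estimator that retains a fixed power of the oracle bound of the MAP method and has a logarithm of polynomially bounded mixed Hölder norm (Theorem 2). So a different loss function or solver does not help as long as the output has this form.
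- For bounded sampling densities, capping the exponential function gives the same oracle bound at quadratic cost (Theorem 3).

The closest earlier lower bounds concern parametric families of growing dimension. Montanari [12] and Bresler, Gamarnik, and Shah [13] showed that recovering parameters from moments is hard. Montanari also gave examples where this difficulty disappears once the sample is available. Pabbaraju et al. [14] showed that evaluating the likelihood or its gradient at a prescribed parameter is hard for polynomial exponential families. Risteski and Vuong [15] treat learning to sample from Ising models. For Gaussian priors, [16] gives lower bounds for local Markov chain methods. A bound of the form $n^{\Omega(d)}$ is known for computing the star discrepancy [17]. We know of no earlier lower bound against all algorithms for the estimator considered here.

Two features distinguish our problem from the parametric ones. The prior is fixed, so a hard instance must be encoded in the data, and these must be generated without solving the instance. Moreover, the function space contains interactions of every order, which the estimator could use to fit the data and bypass the encoded problem. Our first reduction overcomes this by secret sharing. It adapts the idea of private circuits of Ishai, Sahai, and Wagner [18] and uses Tseitin's parity constraints [19]. Our second reduction uses the fact that mixed smoothness forces a function to extrapolate to sets that no sample visits. The oracle inequality is an auxiliary result obtained with known ideas from [20, 21], and the capped estimator is a relative of noise-contrastive estimation [22].

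Section 2 fixes the priors and the notion of cost. Section 3 collects upper bounds for the MAP estimator. Section 4 relates the function space to discrete models, and sections 5 and 6 contain the main theorems. Section 7 applies them to particular priors and discretizations.

## 2. The MAP framework and the cost of an estimator.

### 2.1. Priors and estimators.

Let $T=[0,1]^d$. For $v\in C(T)$ put
$$\gamma(v)=\log\int_T e^{v(t)}\,dt,\qquad f_v=e^{v-\gamma(v)}.$$
Let $k$ be a positive semidefinite kernel on $[0,1]$ with reproducing kernel Hilbert space $H_1$. By *finite smoothness* we mean the following two conditions, which are assumed throughout.

**(A1)** For some $\sigma\in(0,1]$ one has $\|k(t,\cdot)-k(t',\cdot)\|_{H_1}\le C|t-t'|^\sigma$.

**(A2)** For some integer $s\ge1$ the Sobolev space $H_0^s(0,1)$ is continuously embedded in $H_1$.

The product kernel $K(t,t')=\prod_jk(t_j,t'_j)$ has the space $H=H_1^{\otimes d}$. We write $K_t=K(t,\cdot)$, and we denote the inner product, norm, and dual norm of $H$ by $(\cdot,\cdot)$, $\|\cdot\|$, and $\|\cdot\|_*$. Taking tensor products in (A2) gives
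$$\|w\|\le C\max_{\nu_1,\dots,\nu_d\le s}\|\partial^\nu w\|_\infty,\qquad w\in C_c^\infty((0,1)^d).\tag{1}$$

The prior $\Pi$ is the centered Gaussian measure on $C(T)$ with covariance $K/\alpha$. It exists by (A1) and Kolmogorov's continuity criterion. The parameter $\alpha$ may be constant or any prescribed sequence with $0<\alpha_0\le\alpha\le\alpha_1\sqrt n$. Given data $t^1,\dots,t^n\in T$, let $P_nv=\frac1n\sum_iv(t^i)$ and $\lambda=\alpha/n$. The MAP estimator is $\hat f=f_{\hat u}$, where $\hat u$ minimizes
$$J(v)=\frac\lambda2\|v\|^2+\gamma(v)-P_nv,\qquad v\in H.$$
The posterior is the probability measure proportional to $\exp(nP_nv-n\gamma(v))\,\Pi(dv)$.

The letter $C$ denotes constants which may depend on $d$, $k$, $\alpha_0$, $\alpha_1$, and the algorithm under discussion, but not on $n$, the data, or the sampling density. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and use Pinsker's inequality $\|f-f'\|_1^2\le2\,\mathrm{KL}(f\|f')$ without comment.

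### 2.2. Algorithms.

An *algorithm* is a randomized Turing machine designed for one fixed $d$. It receives $n$ and may read binary digits of the data. It returns a program describing a positive integrable function $F$ on $T$. With access to the digits of $t$, this program computes $\log F(t)$ to within $1/100$. The resulting estimate is
$$\tilde f=F\Big/\int_TF.$$
The algorithm need not compute this integral. Its *cost* is the worst-case time needed to produce the program and run it once. In the upper bounds we count, as is customary, arithmetic operations and evaluations of $k$, $\exp$, and $\log$.

The lower bounds use the randomized exponential time hypothesis. By the sparsification lemma [23] it can be stated as follows.

**(rETH)** There is a $\delta_0>0$ such that no randomized algorithm with error probability at most $1/3$ decides, in time $O(2^{\delta_0m})$, the satisfiability of 3-CNF formulas with at most $m$ variables and at most $m$ clauses.

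## 3. Properties of the MAP estimator.

### 3.1. Stability and the full grid.

By [6, Propositions 3 and 4], the minimizer exists, is unique, and satisfies
$$\lambda(\hat u,v)=P_nv-\int_T\hat fv,\qquad v\in H.\tag{2}$$
In particular $\|\hat u\|\le Cn$. Expanding the squared norm and inserting (2) gives
$$J(v)-J(\hat u)=\frac\lambda2\|v-\hat u\|^2+\mathrm{KL}(\hat f\|f_v).\tag{3}$$
Let $P_n'$, $\hat u'$, $\hat f'$ belong to a second data set of the same size. Adding the two instances of (3) yields
$$\lambda\|\hat u-\hat u'\|^2+\mathrm{KL}(\hat f\|\hat f')+\mathrm{KL}(\hat f'\|\hat f)=(P_n-P_n')(\hat u-\hat u').$$
Young's inequality then shows that
$$\|\hat f-\hat f'\|_1^2\le\frac{n}{4\alpha}\|P_n-P_n'\|_*^2.\tag{4}$$

**PROPOSITION 1.** *For any data with $n\ge2$ and any $0<\epsilon<1$, a function $v$ with $\|f_v-\hat f\|_1\le\epsilon$ can be computed on a full grid with $O((n/\epsilon)^{6d/\sigma})$ operations.*

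*Proof.* Replace the integral in $\gamma$ by the midpoint rule of mesh size $h$, and call the resulting functional $J_h$. By (A1), $\|K_t-K_{t'}\|\le C|t-t'|_\infty^\sigma$. Hence $|J_h(v)-J(v)|\le Ch^\sigma\|v\|$.

The functional $J_h$ is $\lambda$-strongly convex, its gradient has Lipschitz constant at most $C$, and its minimizer has norm at most $Cn$. Gradient descent started at zero therefore stays in a ball of radius $Cn$ and reaches $J_h(v)\le\min J_h+\epsilon^2/4$ in $O(n\log(n/\epsilon))$ steps. The iterates are combinations of the $K_t$ at the data and grid points, so a step costs $O((n+h^{-d})^2)$. If $h^\sigma$ is a sufficiently small multiple of $\epsilon^2/n$, then $J(v)-J(\hat u)\le\epsilon^2/2$, and (3) gives the claim. ∎

### 3.2. Sparse grids, statistical error, and the posterior.

Let $\phi_{l,i}$, $l\in\mathbb N_0^d$, be the tensor product hierarchical basis of hat functions [7], with $t$ and $1-t$ on the one-dimensional level zero. Write $|l|=l_1+\dots+l_d$. Level $l$ has at most $2^{d+|l|}$ functions, and $\sum_i\phi_{l,i}\le1$.

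On a positive one-dimensional level, a hierarchical coefficient is the value at a midpoint minus the mean of the two neighboring values. By (A1), the coefficient functionals $c_{l,i}$ thus satisfy $\|c_{l,i}\|_*\le C2^{-\sigma|l|}$. For the sparse grid interpolant $I_L$, which retains the levels $|l|\le L$, we obtain
$$\|v-I_Lv\|_\infty\le C2^{-\sigma L/2}\|v\|.\tag{5}$$
Since $\|\hat u\|\le Cn$, a sparse grid with $O(n^{4/\sigma}\log^{d-1}n)$ points represents $\log\hat f$ with uniform error $O(1/n)$.

Put $\epsilon_n=n^{-\sigma/5}$.

**LEMMA 1.** *A continuous centered Gaussian process $U$ with covariance $K/\alpha$ or $2K/\alpha$ satisfies $\mathbb P(\|U\|_\infty\le\epsilon_n)\ge e^{-Cn\epsilon_n}$.*

*Proof.* The event occurs if $|c_{l,i}(U)|\le C^{-1}\epsilon_n2^{-\sigma|l|/2}$ for all $l,i$, with $C$ large enough. Šidák's inequality [24] states that centered jointly Gaussian variables lie in given symmetric intervals with probability at least the product of the individual probabilities. The variable $c_{l,i}(U)$ has standard deviation at most $C2^{-\sigma|l|}$, and a standard normal $Z$ satisfies $-\log\mathbb P(|Z|\le y)\le Cy^{-4/\sigma}$ for all $y>0$. Hence
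$$-\log\mathbb P(\|U\|_\infty\le\epsilon_n)\le C\epsilon_n^{-4/\sigma}\sum_l2^{|l|}2^{-2|l|}\le Cn^{4/5}\le Cn\epsilon_n.\qquad∎$$

For a probability density $p$ on $T$ define the *oracle bound*
$$r_n(p)=\inf_{w\in H}\Big\{\mathrm{KL}(p\|f_w)+\frac{\|w\|^2}{\sqrt n}\Big\}+\epsilon_n.\tag{6}$$
Its exponents are not optimal. What matters here is that they do not depend on $d$.

**PROPOSITION 2.** *If the data are drawn independently from $p$, then $\mathbb E\|\hat f-p\|_1\le Cr_n(p)^{1/2}$.*

*Proof.* We may assume $r_n(p)<\infty$. Let $\Lambda(v)=\sum_i\log(f_v/p)(t^i)$ and $\rho(v)=\int\sqrt{pf_v}$. Let $\Pi'$ be the centered Gaussian measure with covariance $2K/\alpha$. By Fubini's theorem,
$$Y=\int e^{\Lambda(v)/2}\rho(v)^{-n}\,\Pi'(dv)$$
has expectation one.

On the ball $\|v-\hat u\|_\infty\le\epsilon_n$ one has $|\log f_v-\log\hat f|\le2\epsilon_n$. By the Cameron–Martin formula [25] and symmetry, the $\Pi'$-measure of this ball is at least $e^{-\alpha\|\hat u\|^2/4}$ times that of the centered ball. Lemma 1 gives
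$$\log Y\ge\frac12\Big(\Lambda(\hat u)-\frac\alpha2\|\hat u\|^2\Big)-n\log\rho(\hat u)-Cn\epsilon_n.$$
The expression in parentheses is maximized by $\hat u$, so we may replace $\hat u$ there by any fixed $w\in H$. Since $\mathbb E\log Y\le0$ and $\mathbb E\Lambda(w)=-n\,\mathrm{KL}(p\|f_w)$, we get $\mathbb E[-\log\rho(\hat u)]\le Cr_n(p)$. Finally, $\|\hat f-p\|_1^2\le8(1-\rho(\hat u))\le-8\log\rho(\hat u)$. ∎

**PROPOSITION 3.** *For every data set, a posterior draw $U$ satisfies $\mathbb E\|f_U-\hat f\|_1\le C\epsilon_n^{1/2}$. The posterior mean density $\mathbb Ef_U$ is within the same distance of $\hat f$.*

*Proof.* By (2), the functional $\alpha(\hat u,\cdot)$ in the Cameron–Martin formula is $z\mapsto n(P_nz-\int\hat fz)$. The law of $U-\hat u$ therefore has density $e^{-nD(z)}/Z$ with respect to $\Pi$, where $Z$ is a normalizing constant and
$$D(z)=\gamma(\hat u+z)-\gamma(\hat u)-\int_T\hat fz=\mathrm{KL}(\hat f\|f_{\hat u+z})\le2\|z\|_\infty.$$
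Lemma 1 gives $Z\ge e^{-Cn\epsilon_n}$. The divergence of this law from $\Pi$ equals $-n\,\mathbb ED(U-\hat u)-\log Z$ and is nonnegative. Thus $\mathbb ED(U-\hat u)\le C\epsilon_n$, and both claims follow by Jensen's inequality. ∎

## 4. Discrete models and mixed smoothness.

We now show that, on a fine scale, functions of polynomial norm behave like discrete models with interactions of bounded order. This order does not depend on $d$.

For $\tau,t\in T$ and $S\subset\{1,\dots,d\}$, let $(t_S,\tau)$ be the point with coordinates $t_j$ for $j\in S$ and $\tau_j$ otherwise. The mixed differences of $v$ are
$$\Delta_Sv(\tau,t)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}v(t_{S'},\tau).$$
The mixed Hölder norm $\|v\|_{\rm mix}$ is the smallest number such that
$$|\Delta_Sv(\tau,t)|\le\|v\|_{\rm mix}\prod_{j\in S}|t_j-\tau_j|^\sigma$$
for all $\tau,t,S$, including $S=\emptyset$. The functional $\Delta_S$ is a tensor product of differences and point evaluations, so (A1) implies $\|v\|_{\rm mix}\le C\|v\|$.

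Inclusion–exclusion gives the anchored decomposition $v(t)=\sum_S\Delta_Sv(\tau,t)$; see [26]. Hence, for every integer $N\ge1$ and every $M\ge1$,
$$\Big|v(t)-\sum_{|S|<N}\Delta_Sv(\tau,t)\Big|\le2^dM^{-\sigma N}\|v\|_{\rm mix}\qquad\text{if }|t-\tau|_\infty\le1/M.\tag{7}$$
The left-hand side does not change when a constant is added to $v$.

For the converse direction, let $q=2^b$ and let $M\ge q$ be a power of two. Identify $\Sigma=\{0,\dots,q-1\}$ with the strings of $b$ bits. Divide $T$ into *blocks* of side $1/M$, and each block into $q^d$ congruent cubes. The position of such a cube within its block is its *label*. Thus the label $\xi(t)\in\Sigma^d$ of a point has the coordinates
$$\xi(t)_j=\lfloor qMt_j\rfloor\bmod q.$$

A probability distribution $\mu$ on $\Sigma^d$ defines the density $p_\mu(t)=q^d\mu(\xi(t))$. To sample from it, one independently chooses a uniform block, a label with law $\mu$, and a uniform position in the resulting cube. The digits of this position are fair coin tosses and can be generated when they are read.

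We say that $g:\Sigma^d\to\mathbb R$ has *order* $r$ and *size* $G\ge1$ if $g(x)=\sum_{|S|\le r}g_S(x_S)$ with $|g_S|\le G$. Let $\mu_g$ be the distribution proportional to $e^g$. In the reductions we always take
$$n=M^a,\qquad a=142s+\lceil5/\sigma\rceil.\tag{8}$$

**LEMMA 2.** *If $g$ has order at most $11$ and size $G$, and $n$ is given by (8), then every $\mu$ satisfies*
$$r_n(p_\mu)\le\mathrm{KL}(\mu\|\mu_g)+CG^2/M.$$

*Proof.* Subtract a constant so that $q^{-d}\sum_xe^{g(x)}=1$. This changes $G$ by at most a factor $C$.

For $y\in\Sigma$, let $\eta_y$ be the convolution of the periodic indicator of $\{t\in\mathbb R:\lfloor qMt\rfloor\bmod q=y\}$ with a standard mollifier of radius $M^{-3}$. Then
$$\eta_y\ge0,\qquad\sum_y\eta_y=1,\qquad\int_0^1\eta_y=\frac1q,\qquad\sum_y|\eta_y^{(i)}|\le CM^{3i}\quad(i\le s).$$
Put
$$w_0(t)=\sum_xg(x)\prod_{j=1}^d\eta_{x_j}(t_j)=\sum_{|S|\le11}\sum_{x_S}g_S(x_S)\prod_{j\in S}\eta_{x_j}(t_j).$$
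The second expression shows that $|\partial^\nu w_0|\le CGM^{33s}$ when all $\nu_j\le s$.

We next cut off near the boundary. A product of one-dimensional cutoffs could cost a factor $M^{\Omega(d)}$, so we use a hyperbolic one. Let $\omega(t)=\prod_jt_j(1-t_j)$ and $\chi=\vartheta(M^2\omega)$, where $\vartheta:\mathbb R\to[0,1]$ is smooth, zero below $1/2$, and one above $1$. One has
$$|\partial^\nu\omega|\le C\omega\prod_j\big(t_j(1-t_j)\big)^{-\nu_j}.$$
The derivatives of $\chi$ vanish unless $1/2\le M^2\omega\le1$. On that set the chain rule gives $|\partial^\nu\chi|\le C\omega^{-s}\le CM^{2s}$ when all $\nu_j\le s$. By (1), the function $w=\chi w_0$ satisfies $\|w\|\le CGM^{35s}$. Thus (8) implies
$$\|w\|^2/\sqrt n+\epsilon_n\le CG^2/M.$$

Jensen's inequality gives $\int e^{w_0}\le q^{-d}\sum_xe^{g(x)}=1$ and $e^w\le e^{w_0}+1-\chi$. As $1-\chi\le M^{-1}\omega^{-1/2}$ and $\omega^{-1/2}$ is integrable, it follows that $\gamma(w)\le C/M$.

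Now draw $t$ from $p_\mu$ and condition on its label. The coordinates are independent. Each is uniform on $M$ intervals of length $1/(qM)$, one in each $[i/M,(i+1)/M]$. It lies within $M^{-3}$ of an endpoint of its interval with probability at most $2/M$. Also,
$$\mathbb E\,t_j^{-1/2}\le\frac1M\Big(2\sqrt{qM}+\sum_{i=1}^{M-1}\sqrt{M/i}\Big)\le4,$$
and the same holds for $1-t_j$. Since $(t_j(1-t_j))^{-1/2}\le t_j^{-1/2}+(1-t_j)^{-1/2}$, we get $\mathbb E\,\omega^{-1/2}\le8^d$ and $\mathbb P(\omega<M^{-2})\le8^d/M$.

Outside these events $w(t)=g(\xi(t))$, and both functions are bounded by $CG$ everywhere. Consequently,
$$\mathrm{KL}(p_\mu\|f_w)=\mathrm{KL}(\mu\|\mu_g)+\int_Tp_\mu\,(g\circ\xi-w)+\gamma(w)\le\mathrm{KL}(\mu\|\mu_g)+CG/M.\qquad∎$$

## 5. A lower bound at fixed accuracy.

We construct data from the trivial solution of a system of equations. The encoding is such that functions of low order cannot distinguish this solution from any other. The MAP estimator then spreads its mass over all solutions, and its height on the trivial one reveals whether others exist.

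### 5.1. An encoding which hides the solution.

Let $\mathcal C$ be a 3-CNF formula with at most $m$ variables and at most $m$ clauses. Add unused variables so that there are exactly $2m$, called $z_1,\dots,z_{2m}$. Introduce a further unknown $z_0$, and work over $\mathbb F_2$.

To the literal $z_i$ assign the linear form $z_0+z_i$, and to its negation assign the form $z_i$. When $z_0=1$, the form vanishes exactly if the literal is true. Impose the equations $z_0z_i=z_i$ for $1\le i\le2m$. For each clause, with forms $e_1,e_2,e_3$, introduce an auxiliary unknown $z'$ and impose
$$e_1e_2=z',\qquad z'e_3=0.$$

The only solution with $z_0=0$ is $z=0$. The solutions with $z_0=1$ correspond to the satisfying assignments. So the system has one solution if $\mathcal C$ is unsatisfiable, and at least $2^m$ otherwise. It has at most $3m+1$ unknowns and $4m$ equations. Each equation has the form
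$$\ell_1(z)\ell_2(z)+\ell_3(z)=0,\tag{9}$$
with linear forms in at most two unknowns each.

Fix $N\ge2$. A *transcript* consists of vectors $z^1,\dots,z^N$, called shares, and, for each equation, one bit $y_e$ on each edge $e$ of the $N\times N$ grid graph. Its *value* is $z=z^1+\dots+z^N$. It is *valid* if, for each equation and each vertex $(i,j)$,
$$\sum_{e\ni(i,j)}y_e=\ell_1(z^i)\ell_2(z^j)+\mathbf 1_{i=j}\,\ell_3(z^i).\tag{10}$$
Each check (10) involves at most ten bits.

The right-hand sides of (10) add up to the left-hand side of (9). On a connected graph, edge bits with prescribed vertex sums exist exactly when these sums add up to zero. In that case the bits outside a spanning tree are arbitrary and determine the others. Hence given shares extend to a valid transcript exactly when their sum solves the system, and the number of extensions is then a fixed, known power of two.

Divide the bits into $N$ groups. Group $i$ contains $z^i$ and, for every equation, the bits on the edges along row $i$ and along column $i$. A group has at most $8Nm$ bits.

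**LEMMA 3.** *For every solution $z$ and every $i$, there is a bijection from the valid transcripts of value $0$ to those of value $z$ which changes only bits of group $i$.*

*Proof.* Replace $z^i$ by $z^i+z$. For each equation, the right-hand side of (10) changes only in row $i$ and column $i$. These changes add up to zero, because both $0$ and $z$ satisfy (9). The edges along row $i$ and column $i$ form a tree, so there is a unique change of their bits which restores all checks. The same procedure gives the inverse map. ∎

### 5.2. The reduction.

**THEOREM 1.** *Assume (A1), (A2), and (rETH). There are $c>0$ and $d_0$, depending only on $\sigma$, $s$, and $\delta_0$, with the following property. For $d\ge d_0$, no algorithm of cost $O(n^{cd})$ achieves*
$$\mathbb E\|\tilde f-\hat f\|_1\le\frac1{30}\tag{11}$$
*for all sufficiently large $n$ and every density $p$, where the data are drawn independently from $p$.*

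*The same holds if $\hat f$ is replaced by the posterior mean density, or by $f_U$ for a posterior draw $U$ coupled in any way with the output.*

In particular, no such algorithm is accurate on every data set.

*Proof.* Suppose that such an algorithm exists. We use it to decide $\mathcal C$. Limits refer to $m\to\infty$ with $d$ fixed and are uniform in $\mathcal C$. Formulas of bounded size are decided directly.

*Step 1: the data.* Assume $d\ge2N$, where
$$N=\lceil a/\sigma\rceil,\qquad b=\lceil16N^2m/d\rceil,\qquad M=q=2^b,\qquad n=M^a.$$
Use one bit of the last coordinate of $x\in\Sigma^d$ as a *flag*. Give each group $\lfloor(d-1)/N\rfloor\ge d/(2N)$ of the other coordinates. These hold at least $8Nm$ bits, so every $x$ stores a transcript. Unused bits are unrestricted.

Let $X_0$ be the set of labels with flag zero. Let $X_2$ be the set of labels with flag one and a valid transcript, and let $X_1\subset X_2$ consist of those of value $0$. Define
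$$\mu=\tfrac12\mathrm{Unif}(X_0)+\tfrac12\mathrm{Unif}(X_1),\qquad\mu'=\tfrac12\mathrm{Unif}(X_0)+\tfrac12\mathrm{Unif}(X_2),$$
and put $p=p_\mu$ and $p'=p_{\mu'}$.

We draw the data from $p$. A uniform element of $X_1$ is obtained by choosing uniform shares with sum zero, uniform edge bits outside a spanning tree, and uniform unused bits. Thus sampling from $\mu$ and computing $|X_1|$ take time polynomial in $m$.

By Lemma 3, $|X_2|/|X_1|$ is the number of solutions. A set of fewer than $N$ coordinates misses some group entirely. Lemma 3 therefore also shows that $\mu$ and $\mu'$ have the same marginal on every such set.

*Step 2: the model fits $p'$.* Let $V(x)$ be the number of violated checks (10), and put
$$g(x)=\mathrm{flag}(x)\Big(\log\frac{|X_0|}{|X_2|}-(d+1)(\log q)V(x)\Big).$$
This function has order $11$ and, since $m\le db$, size at most $Cb^2$. The sum of $e^g$ equals $|X_0|$ over $X_0$ and also over $X_2$. Over the remaining labels it is at most $|X_0|/q$. Hence $\mu'$ is $\mu_g$ conditioned on $X_0\cup X_2$, and $\mathrm{KL}(\mu'\|\mu_g)\le1/q$.

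Let $\hat f'$ be the MAP estimator for a sample of size $n$ from $p'$. This sample is used only in the analysis. Lemma 2 and Proposition 2 give
$$\mathbb E\|\hat f'-p'\|_1\le C(b^4/q)^{1/2}\to0.\tag{12}$$

*Step 3: the estimator cannot distinguish $p$ from $p'$.* Draw $t$ from $p$ and $t'$ from $p'$ using the same random block. Let $\tau$ be a further, conditionally independent, uniform point of this block. For $|S|<N$, the pairs $(\tau,t_S)$ and $(\tau,t'_S)$ have the same law by Step 1. Therefore $\mathbb E\Delta_Sv(\tau,t)=\mathbb E\Delta_Sv(\tau,t')$ for every $v\in H$. Now (7) implies
$$\|\mathbb E(K_t-K_{t'})\|\le CM^{-\sigma N}\le C/n.$$
Since both points lie in one block, we also have $\|K_t-K_{t'}\|\le CM^{-\sigma}$.

Form the two samples from $n$ independent copies of $(t,t')$. Splitting into mean and variance gives
$$\mathbb E\|P_n-P_n'\|_*^2\le Cn^{-2}+CM^{-2\sigma}n^{-1}.$$
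By (4), $\mathbb E\|\hat f-\hat f'\|_1\to0$. Together with (11) and (12) this yields
$$\mathbb E\|\tilde f-p'\|_1\le\tfrac1{30}+o(1).\tag{13}$$
By Proposition 3, (13) also holds for the two posterior versions of (11).

*Step 4: the test.* Draw fresh uniform points $\tau^0$ from $\xi^{-1}(X_0)$ and $\tau^1$ from $\xi^{-1}(X_1)$. The values of $p$ at these points are known, so we can compute
$$Q=\frac{F(\tau^1)/p(\tau^1)}{F(\tau^0)/p(\tau^0)}$$
up to a factor $e^{\pm1/50}$. This quotient is unchanged if $F$ is replaced by $\tilde f$.

The two points have density $2p$ on their respective, disjoint, sets. By (13) and Markov's inequality, $|\tilde f-p'|\le p/4$ holds at both points except with probability $8/30+o(1)<1/3$. The ratio $p'/p$ equals one at $\tau^0$ and $|X_1|/|X_2|$ at $\tau^1$. On this event, therefore, $Q\ge3/5$ if $\mathcal C$ is unsatisfiable. If $\mathcal C$ is satisfiable and $m\ge5$, then
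$$Q\le\frac{1/4+2^{-m}}{3/4}<\frac25.$$
Comparing the computed value with $1/2$ decides $\mathcal C$.

*Step 5: the running time.* If $cd\ge1$, generating the data and simulating the algorithm take time $n^{O(cd)}$, with an absolute constant in the exponent. As $n\le2^a2^{16aN^2m/d}$, this is $2^{O(caN^2m)}$. Choose $c$ so small that the time is $O(2^{\delta_0m})$, and put $d_0=\max\{2N,\lceil1/c\rceil\}$. This contradicts (rETH). ∎

## 6. Bounded densities.

The densities of section 5 have high peaks, and the MAP estimator may fit them badly. We now turn to bounded densities, which it fits well. The obstruction then applies to a whole class of estimators.

### 6.1. Estimators with a logarithm of mixed smoothness.

**THEOREM 2.** *Assume (A1), (A2), and (rETH), and let $0<\theta\le1/2$ and $B\ge1$. There are $c>0$ and $d_0$, depending only on $\sigma,s,\delta_0,\theta,B$, with the following property. For $d\ge d_0$, no algorithm of cost $O(n^{cd})$ satisfies both*
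$$\mathbb E\|\tilde f-p\|_1\le Cr_n(p)^\theta\tag{14}$$
*and*
$$\mathbb E\min_{\|v\|_{\rm mix}\le n^B}\|\tilde f-f_v\|_1\le Cn^{-\theta}\tag{15}$$
*for all sufficiently large $n$ and every sampling density $p\le2$.*

The minimum in (15) exists by the Arzelà–Ascoli theorem. The condition holds trivially whenever $\|\log F\|_{\rm mix}\le n^B$.

*Proof.* Suppose that such an algorithm exists, and let $\mathcal C$ be as before. Limits again refer to $m\to\infty$.

*Step 1: the data.* Put $N=\lceil aB/\sigma\rceil$, $\kappa=\lceil(N+3)/\theta\rceil$, and
$$d'=\lfloor d/2\rfloor,\qquad b=\lceil m/d'\rceil,\qquad q=2^b,\qquad M=q^\kappa,\qquad n=M^a.$$
Then
$$M^{-\sigma N}n^B\le1,\qquad n^{-\theta}\le M^{-\theta}\le q^{-N-3}.\tag{16}$$
Take $d_0$ so large that $d'^2\ge(d+1)N^5$ for all $d\ge d_0$.

Store an assignment for $\mathcal C$ in the first $d'$ coordinates of $x\in\Sigma^d$. Let $V(x)$ be the number of nonempty sets of at most three of these coordinates which hold all variables of some violated clause. Then $V$ has order three, $0\le V\le d'^3$, and $V=0$ exactly for satisfying assignments. Let $y(x)$ be the number of zeros among the last $d'$ coordinates. Define
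$$g(x)=(\log q)\Big(\frac{y(x)}N\Big)^5\,\frac{1-V(x)}{d'^3}.$$
This function has order eight and size at most $Cb$. On the set
$$\Omega=\{t\in T:y(\xi(t))<N\}$$
one has $|g\circ\xi|\le\log q$. On the other hand, if $\mathcal C$ is satisfiable, there is a label $x^*$ with $V(x^*)=0$ and $y(x^*)=d'$, and then
$$g(x^*)\ge(d+1)\log q.\tag{17}$$

Draw the data from $p=Z^{-1}\exp(\min\{g\circ\xi,0\})$, where $Z$ is the normalizing constant. A uniform label has $y=0$, and hence $g=0$, with probability at least $1-d/q$. Thus $1-d/q\le Z\le1$. For large $m$ it follows that $p\le2$ and $\mathrm{KL}(p\|1)\le2d/q$. Taking $w=0$ in (6) gives $r_n(p)\to0$. By (14),
$$\mathbb E\|\tilde f-1\|_1\to0.\tag{18}$$

Rejection sampling of the labels, with $O(\log n)$ trials per label and $O(\log n)$ bits of precision, generates the whole sample up to total variation error $o(1)$. This changes the probabilities below by $o(1)$.

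*Step 2: the test.* Draw $q^{N+1}$ fresh uniform points in $T$. At those which lie in $\Omega$, compute $\log F-g\circ\xi$ to within $1/50$. Answer "unsatisfiable" if no two computed values differ by more than $1/2$, and "satisfiable" otherwise. The differences are unchanged if $F$ is replaced by $\tilde f$.

*Step 3: unsatisfiable formulas.* Here $g\le0$, so $p=p_{\mu_g}$. Lemma 2 gives $r_n(p)\le Cb^2/M$. By (14) and (16),
$$\mathbb E\|\tilde f-p\|_1\le Cbq^{-N-3}.$$
Since $p\ge1/q$ on $\Omega$, the part of $\Omega$ where $|\tilde f/p-1|>1/10$ has measure at most $10q\|\tilde f-p\|_1$. A test point falls into this part with total probability at most $Cb/q\to0$. If none does, the computed values differ by at most $\log(11/9)+2/50<1/2$, and the answer is correct.

*Step 4: extrapolation.* Let $\mathcal C$ be satisfiable and $m$ large. Suppose that
$$\|\tilde f-f_v\|_1\le q^{-N-2}\qquad\text{for some }v\text{ with }\|v\|_{\rm mix}\le n^B.\tag{19}$$
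We claim that
$$W=\{t\in\Omega:|\log\tilde f(t)-g(\xi(t))|>1\}$$
has measure greater than $q^{-N}$.

Assume the contrary. On $\Omega\setminus W$ one has $\tilde f\ge1/(eq)$. By (19), the part of this set where $|f_v-\tilde f|>\tilde f/2$ has measure at most $2eq^{-N-1}\le q^{-N}$. Thus
$$|\log f_v-g\circ\xi|\le2\quad\text{on }\Omega\setminus W'\tag{20}$$
for a set $W'$ of measure at most $2q^{-N}$.

Let $t$ be uniform on $\xi^{-1}(x^*)$, and let $\tau$ be uniform in the block of $t$. For $|S|<N$, the point $(t_S,\tau)$ has density at most $q^{N-1}$ on $T$. It lies in $\Omega$ whenever $y(\xi(\tau))=0$. So all these points lie in $\Omega\setminus W'$ with probability at least
$$1-d/q-2^{d+1}/q\ge1/2.$$

Since $g$ has order $8<N$, the differences $\Delta_S(g\circ\xi)$ vanish for $|S|\ge N$. On the event just described, (7), (16), and (20) therefore give
$$|\log f_v(t)-g(x^*)|\le2^d+\sum_{|S|<N}\big|\Delta_S(\log f_v-g\circ\xi)(\tau,t)\big|\le2^d+2\cdot3^d.$$
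By (17), $f_v\ge q^{d+1}/C$ on at least half of $\xi^{-1}(x^*)$, and the latter set has measure $q^{-d}$. Hence $\int f_v\ge q/(2C)>1$ for large $m$. This contradiction proves the claim.

*Step 5: satisfiable formulas.* By (15), (16), and Markov's inequality, (19) holds with probability $1-o(1)$. In that case, by Step 4, some test point lies in $W$ with probability at least $1-e^{-q}$. By (18), with probability $1-o(1)$ the first test point has $y=0$ and $|\log\tilde f|\le1/10$. It then lies in $\Omega$ and has $g=0$. The computed values at these two points differ by at least $9/10-2/50$, and the answer is again correct.

*Step 6: the running time.* The test uses $q^{N+1}\le n$ evaluations. If $cd\ge1$, the total time is $n^{O(cd)}=2^{O(ca\kappa m)}$, with absolute constants in the exponents. For sufficiently small $c$, and $d_0\ge1/c$, this contradicts (rETH). ∎

The MAP estimator satisfies (14) with $\theta=1/2$ by Proposition 2. It satisfies (15) with $B=2$, because $\|\hat u\|_{\rm mix}\le Cn$. So the two conditions are compatible, and the obstruction is purely computational.

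**COROLLARY 1.** *Assume (A1), (A2), and (rETH). For every $\theta>0$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$, no algorithm of cost $O(n^{cd})$ achieves $\mathbb E\|\tilde f-\hat f\|_1\le Cn^{-\theta}$ for all large $n$ and all sampling densities $p\le2$. The same holds for the posterior mean and for posterior draws.*

*Proof.* We may decrease $\theta$ so that $\theta\le\sigma/10$. Proposition 3 then reduces the posterior statements to the first one. For $p\le2$ one has $n^{-1}\le r_n(p)\le1+\log2$. Hence Proposition 2 and the triangle inequality give (14), and $v=\hat u$ gives (15) with $B=2$. ∎

### 6.2. A capped exponential.

In the last proof, an accurate fit on the observed region forced a hidden peak which carried too much mass. We now show that it is enough to cut off such peaks. The next result does not use (rETH).

Let $R\ge1$ be a known bound on $p$. Let $\psi(z)=e^z$ for $z\le\log R$, continued by its tangent for $z>\log R$. Then $\psi$ is convex, $\psi\le\exp$, and $\psi'(z)=\min\{e^z,R\}$. Let $K^+=1+K$, and denote the norm of its reproducing kernel Hilbert space by $\|\cdot\|_+$. With independent uniform points $\tau^1,\dots,\tau^n$, put $v_0=0$ and
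$$v_i=v_{i-1}-\frac1{\sqrt n}\Big(\psi'(v_{i-1}(\tau^i))\,K^+_{\tau^i}-K^+_{t^i}\Big).$$
The estimator is given by
$$F=\min\{e^{\bar v},R\},\qquad\bar v=\frac1n\sum_{i=0}^{n-1}v_i.\tag{21}$$

**THEOREM 3.** *The estimator (21) is computed with $O(n^2)$ arithmetic operations and evaluations of $K$. For every sampling density $p\le R$ it satisfies*
$$\mathbb E\|\tilde f-p\|_1\le Cr_n(p)^{1/2},$$
*where $C$ depends only on $R$ and $\sup_tK(t,t)$.*

*Proof.* Each $v_i$ is a combination of at most $2i$ kernel functions, which gives the cost. The iteration is a stochastic gradient method for the convex functional $\Phi(v)=\int(\psi(v)-pv)$. Its gradient estimates are unbiased and bounded in norm by $C$.

Fix $w\in H$ and let $w^+=w-\gamma(w)$. Then $\|w^+\|_+^2\le\|w\|^2+\gamma(w)^2\le C\|w\|^2$. Expanding the square and using convexity gives
$$\mathbb E\|v_i-w^+\|_+^2\le\mathbb E\|v_{i-1}-w^+\|_+^2-\frac2{\sqrt n}\,\mathbb E\big[\Phi(v_{i-1})-\Phi(w^+)\big]+\frac Cn.$$
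Summing over $i$ and applying Jensen's inequality, we obtain
$$\mathbb E\Phi(\bar v)\le\Phi(w^+)+C(1+\|w\|^2)/\sqrt n.$$

Since $\psi\le\exp$, one has $\Phi(w^+)\le1-\int p\log f_w$. Since $p\le R$, the function $z\mapsto\psi(z)-p(t)z$ is nondecreasing for $z\ge\log R$, and so $\Phi(\bar v)\ge\int(F-p\log F)$. Subtracting $\int(p-p\log p)$ and minimizing over $w$ yields
$$\mathbb E\int_T\big(\sqrt F-\sqrt p\big)^2\le\mathbb E\int_T\Big(F-p+p\log\frac pF\Big)\le Cr_n(p).$$
Normalization moves $\sqrt F$ in $L_2$ by $|1-\|\sqrt F\|_2|\le\|\sqrt F-\sqrt p\|_2$. Hence $\|\tilde f-p\|_1\le4\|\sqrt F-\sqrt p\|_2$, and the claim follows. ∎

Thus (14) alone can be achieved at quadratic cost, and condition (15) cannot be omitted from Theorem 2.

## 7. Examples.

### 7.1. Priors.

The prior of [6] has $H_1=H_0^1(0,1)$ with squared norm $\int(u'^2+\beta^2u^2)$. It satisfies (A1) and (A2) with $\sigma=1/2$ and $s=1$, as does the Brownian sheet. Products of Matérn kernels and of integrated Brownian motion kernels are also covered. Analytic kernels violate (A2) and are not covered.

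### 7.2. The sparse grid Galerkin method.

Consider the prior of [6]. Let $u_L$ minimize $J$ over the span of the interior hat functions with $|l|\le L$.

The second derivative of $k(t,\cdot)$ is a measure of uniformly bounded mass. Its hierarchical coefficients on level $l$ therefore have absolute sum at most $C2^{-l}$, while the hat functions have norm at most $C2^{l/2}$. Taking tensor products gives
$$\|K_t-I_LK_t\|\le C\sum_{|l|>L}2^{-|l|/2}\le C2^{-L/4}.$$
By (2), the error $e_L=\|\hat u-I_L\hat u\|$ is at most $Cn2^{-L/4}$. From (3) we obtain
$$\tfrac12\|f_{u_L}-\hat f\|_1^2\le J(I_L\hat u)-J(\hat u)\le C(e_L^2+e_L).$$

So $O(n^4\log^{d-1}n)$ unknowns give any fixed accuracy, and the Hessian has condition number $O(n)$ in the $H$-norm. Nevertheless, under (rETH) and for $d\ge d_0$, Theorem 1 shows that $f_{u_L}$ cannot be computed to $L_1$-error $1/60$ on all data in time $O(n^{cd})$ once $L$ is large enough for the discretization error to be at most $1/60$.

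### 7.3. Other methods.

Since $\|\phi_{l,i}\|_{\rm mix}\le2^{|l|}$, a sparse grid function of level at most $B'\log_2n$ with coefficients bounded by $n^{B'}$ has mixed norm at most $n^{3B'+1}$ for large $n$. Its normalized exponential thus satisfies (15), whether the coefficients come from the combination technique, Opticom, or adaptive refinement.

The same is true of any log-density of polynomially bounded $H$-norm, whatever loss function was used to fit it. Under (rETH), none of these estimators can satisfy (14) for all $p\le2$ at polynomial cost with all exponents independent of $d$.

## 8. Concluding remarks.

For product priors of finite smoothness, the dimension can be removed from the exponents of the oracle bound and of the number of unknowns. Under (rETH), it cannot be removed from the exponent of the worst-case running time. In particular, no method approximates the MAP density or the posterior mean on all data at cost $C(d)\,n^{O(1)}(\log n)^{C(d)}$. For bounded densities, the obstacle is the representation of the estimate as the exponential of a function of mixed smoothness, and a cap removes it.

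The constants $c$ and $d_0$ in our proofs are far from optimal, so the results do not predict running times in four or ten dimensions. The hard densities depend on $n$, are not uniformly bounded away from zero, and need not belong to the model. Our theorems therefore leave room for fast sparse grid methods when the data come from a fixed smooth positive density. It remains open whether Corollary 1 holds for densities between $1/2$ and $2$, and what the best constant in the exponent is.
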